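# Approximate Cores and a Quantitative Sandwich Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract:* Faigle's sandwich theorem separates two set functions on an $N$-element set by an additive function, provided they satisfy linear inequalities of every length. We assume only the inequalities with at most $k$ terms on the right and obtain a separation with an explicit error. The result applies to non-negative additive functions on any family containing the ground set, and to signed additive functions on the power set. For large $N$, the error is optimal up to an absolute constant whenever $k\le(c\sqrt N)^N$, where $c>0$ is absolute. If $\ln N=o(k)$ and $k=o(N)$, the optimal relative error is asymptotic to $\sqrt{2\ln(N/k)/k}$. The same bounds describe the worst-case subsidy needed to stabilize a game whose complete balancedness is known only up to degree $k$.

*Zusammenfassung:* Wir beweisen eine quantitative Fassung des Sandwichsatzes von Faigle, die nur Ungleichungen mit höchstens $k$ Summanden auf der rechten Seite voraussetzt. Sie gilt für nichtnegative Lösungen auf Mengensystemen, welche die $N$-elementige Grundmenge enthalten, und für beliebige Lösungen auf der Potenzmenge. Für große $N$ und $k\le(c\sqrt N)^N$ ist die Fehlerschranke bis auf einen absoluten Faktor optimal, und zwar bereits für kooperative Spiele.

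*Key words:* sandwich theorem, restricted cooperation, core, discrepancy, geometry of numbers.

## 1 Introduction

The core of a cooperative game is non-empty exactly when the game passes the balancedness tests of Bondareva (1963) and Shapley (1967). Faigle (1989) extended this criterion to arbitrary families of feasible coalitions by means of a sandwich theorem: an additive function fits between set functions $g$ and $f$ if and only if $\sum g(A_i)\le\sum f(B_j)$ whenever the lists $(A_i)$ and $(B_j)$ cover each player equally often.

These lists can be enormously long. For $N$ players, determinant estimates bound the length needed by $N^{(1/2+o(1))N}$, and the matrices of Alon and Vũ (1997) show that such lengths occur. Recent work locates the corresponding thresholds for balanced collections and for simple games much more precisely (arXiv:2612.28495, arXiv:2612.39748). Those results concern exact solvability. They do not say how much is guaranteed when only the lists up to a given length $k$ have been tested.

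This is the question we study. Section 2 contains a sandwich theorem with an error term for every $k$, which includes Faigle's theorem as the case of large $k$. In Section 3 we apply it to games and state the matching lower bounds. They are proved in Section 4. Together, the bounds determine the order of the error, for large $N$, from $k=1$ to $k=(c\sqrt N)^N$. The error is zero from about $k=(\sqrt N/2)^N$ on. Between these two values we prove only the upper bound.

## 2 A Quantitative Sandwich Theorem

Let $|S|=N\ge3$, let $F$ be a non-empty family of subsets of $S$, and put $F_0=F\cup\{\emptyset\}$. Let $g\le f$ be real functions on $F_0$ with $g(\emptyset)=f(\emptyset)=0$. We write $1_A$ for the indicator function of $A$, and $x(A)=\sum_{s\in A}x_s$. For an integer $k\ge1$, consider the following conditions.

$(a_k)$ For all $A_1,\dots,A_n,B_1,\dots,B_m\in F_0$ with $m\le k$,
$$\sum_i1_{A_i}=\sum_j1_{B_j}\quad\text{implies}\quad\sum_ig(A_i)\le\sum_jf(B_j).$$

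$(b_k)$ The same, with the premise weakened to $\sum_i1_{A_i}\le\sum_j1_{B_j}$.

Put $H_N=(N+2)^{(N+2)/2}2^{-N-1}$, so that $N<H_N<N^{N/2}$, and define
$$\varphi(N,k)=\begin{cases}N^{1/(k+1)}&\text{if }k\le\ln N,\\[2pt] \sqrt{\ln(eN/k)/k}&\text{if }\ln N<k\le N,\\[2pt] \dfrac1k\sqrt{N-\dfrac{2\ln k}{\ln N}}&\text{if }N<k<H_N,\\[2pt] 0&\text{if }k\ge H_N.\end{cases}$$

*Theorem 1:* There are an absolute constant $C$ and numbers $0\le\varepsilon(N,k)\le C\varphi(N,k)$ with the following properties.

a) If $F=2^S$ and $(a_k)$ holds, then some $x\in\mathbb R^S$ satisfies
$$g(A)\le x(A)\le f(A)+\varepsilon(N,k)(\max f-\min g)\quad\text{for all }A\subseteq S.$$

b) If $S\in F$ and $(b_k)$ holds, then some $x\ge0$ satisfies
$$g(A)\le x(A)\le f(A)+\varepsilon(N,k)f(S)\quad\text{for all }A\in F.$$

c) If $k\ge H_N$ and $F$ is arbitrary, then $(a_k)$ yields an $x$ with $g\le x\le f$ on $F$, and $(b_k)$ yields such an $x\ge0$.

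d) If $k/\ln N\to\infty$ and $k/N\to0$, then $\varepsilon(N,k)\le(1+o(1))\sqrt{2\ln(N/k)/k}$.

Theorem 8 will show that the constant in d) is optimal and that, for large $N$ and $k\le(c\sqrt N)^N$, the order of $\varphi$ is optimal in both a) and b).

*Remark:* Faigle's theorem assumes $(a_k)$ or $(b_k)$ for all $k$. Part c) is the standard determinant argument; compare Kawana and Matsui (2021). The first line of $\varphi$ is familiar from randomized rounding of packing programs (Srinivasan 1999). The orders $\sqrt{\ln(eN/k)/k}$ and $\sqrt N/k$ occur in the approximate Carathéodory theorems of Reis and Rothvoss (2022) and Dadush et al. (2018), which are the closest quantitative results known to us. What we add to these is:

- the third line of $\varphi$, which is $o(\sqrt N/k)$ when $k=N^{(1/2-o(1))N}$;
- the optimal constant in d);
- lower bounds that defeat all lengths $m\le k$ at once, for $k$ as large as $(c\sqrt N)^N$. □

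We use three known results. A *rounding* of a real vector $t$ is a vector $z$ with $z_i\in\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$. The first two results are stated in the form obtained from the transference theorem of Lovász, Spencer and Vesztergombi (1986), with an absolute constant $K\ge1$.

(R1) (Spencer 1985.) If a matrix $P$ has $p$ rows and entries in $[-1,1]$, and $t$ has at most $h$ non-integer coordinates, then some rounding $z$ of $t$ satisfies $\|P(z-t)\|_\infty\le K\sqrt{h\ln(2+p/h)}$.

(R2) (Reis 2026.) Let $Z\subseteq\mathbb R^h$ be a linear image of a cube $[-1,1]^p$, and let $v_1,\dots,v_n\in Z$. Then every $t\in\mathbb R^n$ has a rounding $z$ with $\sum_i(z_i-t_i)v_i\in K\sqrt h\,Z$.

(R3) (Regev and Stephens-Davidowitz 2024.) If every sublattice of a lattice $\Omega$ of rank $r$ has determinant at least 1, then $\sum_{w\in\Omega}e^{-\pi\tau^2\|w\|_2^2}\le3/2$ for all $\tau\ge10(\log_2r+2)$.

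Like Faigle, we start from linear programming. We may assume that $F$ has a non-empty member. Let $(x,\lambda)$ be an optimal solution of
$$\min\lambda\quad\text{such that}\quad g(A)\le x(A)\le f(A)+\lambda\quad\text{for all non-empty }A\in F.$$
There is nothing to prove unless $\lambda>0$, which we assume. The dual program maximizes $\sum y_Ag(A)-\sum y'_Bf(B)$ over non-negative weights with $\sum y_A1_A=\sum y'_B1_B$ and $\sum y'_B=1$.

Take a basic optimal dual solution and collect its positive entries in a vector $y\in\mathbb R^\nu$. Let $M$ be the matrix with the corresponding columns $1_A$ and $-1_B$, and let $b\in\{0,1\}^\nu$ indicate the columns of the second kind. The columns of $M$, extended by the row $b$, are independent. Hence
$$\nu\le N+1,\qquad\ker M=\mathbb Ry,\qquad b\cdot y=1.$$
By complementary slackness, the dual objective function takes the value
$$x\cdot Mz+\lambda\,b\cdot z\tag{1}$$
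at any $z\in\mathbb R^\nu$.

Let $q>0$ be least such that $qy$ is integral. The vector $qy$ describes two lists with $m=q$ that violate the inequality in $(a_k)$ by $q\lambda$. Thus
$$(a_k)\quad\text{implies}\quad q>k.\tag{2}$$

In Lemmas 2 to 6 we assume that $F=2^S$, that $(a_k)$ holds, and that $\alpha+\beta=1$, where $\alpha=-\min g\ge0$ and $\beta=\max f\ge0$. All values $x(U)$ then lie in $[-\alpha,\beta+\lambda]$, so $\|x\|_1\le1+\lambda$.

*Lemma 2:* If $z\in\mathbb Z^\nu$, $z\ge0$ and $b\cdot z+\|Mz\|_\infty\le k$, then
$$x\cdot Mz+\lambda\,b\cdot z\le\|Mz\|_\infty.$$

*Proof:* Let $D=\|Mz\|_\infty$. The positive and the negative part of $Mz$ are each a sum of $D$ indicator functions. Append the former sets to the $B$-list described by $z$ and the latter to its $A$-list. Now $(a_k)$ applies and bounds (1) by $D\beta+D\alpha=D$. □

*Lemma 3:* $\lambda\le2eN^{1/(k+1)}+1$.

*Proof:* Let $V=\sum y_A\max(g(A),0)$. Since $-f\le\alpha\le1$, we have $\lambda\le V+1$. A list with $\sum1_{A_i}\le k1_S$ can be completed by $k$ sets to one with sum $k1_S$. It therefore satisfies $\sum g(A_i)\le k\beta+k\alpha=k$.

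Put $u=1/(eN^{1/(k+1)})$. Take each $A$ with $g(A)>0$ an independent Poisson number of times, with mean $uky_A$. The number $X_s$ of chosen sets containing $s$ is Poisson with mean at most $uk$, so
$$\mathbb E\max(X_s-k,0)\le\mathbb E\binom{X_s}{k+1}\le\frac{(uk)^{k+1}}{(k+1)!}\le\frac1N.$$
Thus an expected number of at most one deletion makes all $X_s\le k$. Each deleted set has value at most 1. Hence $ukV-1\le k$, and $V\le2/u$. □

The next lemma rounds most coordinates with almost no loss in the constant. Its quadratic term and trace argument adapt ideas of Bansal and Garg (2017) and Bansal (2019).

*Lemma 4:* Let $0<\delta\le1$ and $0<128\Lambda\le\delta^2k$. Let $a_0,\dots,a_N\in[-1,1]^\nu$ have no common zero coordinate, and let $t\ge0$ satisfy $\sum_ia_{si}^2t_i\le k$ for all $s$. Let $W\subseteq\mathbb R^\nu$ be a subspace of codimension at most 2. Then there is a vector $t'\in t+W$, $t'\ge0$, with
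$$|a_s\cdot(t'-t)|\le D:=\sqrt{2(1+\delta)k\Lambda}\quad\text{for all }s,$$
which has at most $\frac4\delta\left(2(N+1)e^{-\Lambda}+2\right)$ non-integer coordinates.

*Proof:* Subtracting integer parts, we may assume $t\in[0,1]^\nu$. Put $\theta=2\Lambda/D\le\delta/8$ and $\mu=\Lambda/k=(1+\delta)\theta^2/2$. Define
$$\psi_{s,\pm}(u)=\pm\theta\,a_s\cdot(u-t)+\mu\sum_ia_{si}^2u_i(1-u_i),\qquad\Phi=\sum_{s,\pm}e^{\psi_{s,\pm}}.$$
Let $t'$ minimize $\Phi$ among all $u\in[0,1]^\nu\cap(t+W)$ with $|a_s\cdot(u-t)|\le D$ for every $s$. Then $\Phi(t')\le\Phi(t)\le2(N+1)e^\Lambda$. Each index $s$ whose constraint is tight contributes at least $e^{2\Lambda}$. So the number $h$ of tight indices is at most $2(N+1)e^{-\Lambda}$.

Let $t'$ have $j$ non-integer coordinates. On these coordinates, the Hessian of $\Phi$ at $t'$ is $G-2\mu\Delta$, where $G=\sum e^{\psi_{s,\pm}}\nabla\psi_{s,\pm}\nabla\psi_{s,\pm}^T$ and $\Delta$ is diagonal with $\Delta_{ii}=\sum e^{\psi_{s,\pm}}a_{si}^2>0$. Since $\mu\le\theta\delta/8$,
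$$G_{ii}\le(\theta+\mu)^2\Delta_{ii}\le(1+\delta/2)\theta^2\Delta_{ii}.$$
Small moves from $t'$ remain feasible within a subspace of dimension at least $j-h-2$, and the Hessian is positive semidefinite on that subspace. Hence the positive semidefinite matrix $\Delta^{-1/2}G\Delta^{-1/2}$ has at least $j-h-2$ eigenvalues $\ge2\mu$. Its trace gives $(1+\delta)(j-h-2)\le(1+\delta/2)j$, so $j\le4(h+2)/\delta$. □

*Lemma 5:* Let $k\le N$ and $0<\delta\le1$. Put
$$\Lambda=\ln\frac{2eN}{\delta^3k},\qquad D_1=\sqrt{2(1+\delta)k\Lambda},\qquad D_2=4K\delta\sqrt{k\Lambda}.$$
If $128\Lambda\le\delta^3k$ and $D_1+4D_2<k$, then
$$\lambda\le\frac{D_1+2D_2}{k-D_1-4D_2}.$$

*Proof:* Let $p_s=\sum_{A\ni s}y_A=\sum_{B\ni s}y'_B\in[0,1]$, and let $a_s$ be row $s$ of $M$ plus $p_sb$. Then
$$\sum_ia_{si}^2y_i=p_s+p_s(1-p_s)\le1.$$
Apply Lemma 4 to these $N$ vectors and $a_0=b$, with
$$m=k-D_1-2D_2,\qquad t=my,\qquad W=\{u:b\cdot u=x\cdot Mu=0\}.$$
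We obtain $t'\ge0$ with $b\cdot t'=m$, $x\cdot Mt'=0$ and $\|Mt'\|_\infty\le D_1$. It has at most $\frac4\delta(\delta^3k+2)\le12\delta^2k$ non-integer coordinates.

Because $2+(N+1)/(12\delta^2k)\le e^\Lambda$, (R1) gives a rounding $z$ of $t'$ with $\|M(z-t')\|_\infty\le D_2$ and $|b\cdot z-m|\le D_2$. Lemma 2 applies to $z$ and yields
$$\lambda(m-D_2)-(1+\lambda)D_2\le D_1+D_2.\qquad\square$$

For very large $k$ we do not merely round a multiple of $y$. We also correct the result by a vector from a dense sublattice. Splitting off such a sublattice is a known device in the study of covering radii (see Dadush and Regev 2016).

*Lemma 6:* Let $N$ be sufficiently large and $N<k<H_N$. Put $\kappa=\ln k/\ln N$ and $d=N-2\kappa$. Then some integral $z\ge0$ satisfies
$$k/5\le b\cdot z\le k/2\qquad\text{and}\qquad\|Mz\|_\infty\le3K\sqrt d.$$

*Proof:* Let $t=ky/3$. If $\kappa\le N/4$, then $d\ge N/2$, and it suffices to apply (R1) to $t$ and the matrix $M$ extended by $b$. So let $\kappa>N/4$. Note that $k<H_N$ implies $d\ge N/\ln N$.

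Put $T=N^{\sqrt N+3}$ and $I=\{i:ky_i\ge T\}$. We regard $\mathbb R^I$ as a subspace of $\mathbb R^\nu$ and define an injective linear map on it by
$$Eu=\Bigl(Mu,\ \bigl(Nu_i/(ky_i)\bigr)_{i\in I}\Bigr).$$

*(i) Every sublattice $L\subseteq\mathbb Z^I$ has $\det E(L)\ge1$.* We may assume $L=\mathbb Z^I\cap\operatorname{span}L$. If $M$ is injective on $\operatorname{span}L$, then $\det E(L)\ge\det M(L)\ge1$, because $M(L)$ consists of integer vectors. Otherwise $L$ has a basis $qy,u_2,\dots,u_r$. The vector $E(qy)$ has first component zero and, by (2), length at least 1. So $\det E(L)$ is at least the volume spanned by the independent integer vectors $Mu_2,\dots,Mu_r$, which is at least 1.

*(ii) A dense sublattice of large rank.* Let $y_I$ be the restriction of $y$ to $I$. Since $My_I=-M(y-y_I)$, we have $\|Ey_I\|_2\le N^2T/k$. The unit vectors of $\mathbb R^I$ satisfy $\|Ee_i\|_2^2\le N+1$. The largest coordinate of $y$ is at least $1/\nu$, and its index lies in $I$. Replacing the corresponding unit vector by $y_I$ and using Hadamard's inequality, we get
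$$\det E(\mathbb Z^I)\le\nu\,\frac{N^2T}k\,(N+1)^{|I|/2}\le N^{|I|/2-\kappa+2\sqrt N}.$$
Choose $L\subseteq\mathbb Z^I$ so as to minimize $N^{-\operatorname{rank}(L)/4}\det E(L)$, where the zero lattice has determinant 1. Let $r$ be the rank of $L$. Comparison with $\mathbb Z^I$, together with (i), gives $(|I|-r)/4\le|I|/2-\kappa+2\sqrt N$. Therefore
$$N-r\le2d+8\sqrt N+1.\tag{3}$$

*(iii) For every $h\in\operatorname{span}L$ there is an $\ell\in L$ with $\|E(\ell-h)\|_\infty\le N^{1/3}$.* Assume $r>0$ and let $\Omega=E(L)$. If $\Omega'$ is a primitive sublattice of rank $j$ of the dual lattice $\Omega^*$, then the choice of $L$ gives
$$\det\Omega'=\frac{\det(\Omega\cap\Omega'^\perp)}{\det\Omega}\ge N^{-j/4}.$$
Thus (R3) applies to $N^{1/4}\Omega^*$. With $\rho=10N^{1/4}(\log_2(N+1)+2)$ it shows $\sum_{w\in\Omega^*}e^{-\pi\rho^2\|w\|_2^2}\le3/2$.

We now use the usual smoothing argument (Micciancio and Regev 2007). By Poisson summation, any two values of
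$$G(c)=\sum_{p\in\Omega+c}e^{-\pi\|p\|_2^2/\rho^2}\qquad(c\in\operatorname{span}\Omega)$$
differ by a factor of at most 3. Let $c=-Eh$, and choose $p\in\Omega+c$ with probability proportional to its term in $G(c)$. For $u\in\operatorname{span}\Omega$,
$$\mathbb E\,e^{2\pi p\cdot u/\rho^2}=e^{\pi\|u\|_2^2/\rho^2}\,\frac{G(c-u)}{G(c)}\le3e^{\pi\|u\|_2^2/\rho^2}.$$
By projection, the final bound holds for every $u$. Markov's inequality shows that a given coordinate of $p$ exceeds $N^{1/3}$ in absolute value with probability at most $6e^{-\pi N^{2/3}/\rho^2}$. There are at most $2N+1$ coordinates, so (iii) follows.

*(iv) A well-conditioned set of columns.* Let $\operatorname{vol}(J)$ be the $|J|$-dimensional volume spanned by the columns of $M$ indexed by $J$. Choose $J$ to maximize $\operatorname{vol}(J)N^{|J|\sqrt N}$. Any $\nu-1$ columns are independent and have volume at least 1, while $\operatorname{vol}(J)\le N^{N/2}$. Hence $|J|\ge\nu-1-\sqrt N/2$.

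Comparison with $J\setminus\{i\}$ shows that each column in $J$ has distance at least $N^{-\sqrt N}$ from the span of the other columns in $J$. Consequently,
$$\|h\|_\infty\le N^{\sqrt N}\|Mh\|_2\quad\text{for all }h\in\mathbb R^J.\tag{4}$$

*(v) The rounding.* Let $U=\mathbb R^J\cap\operatorname{span}L$. By (3) and (iv), the quotient $\mathbb R^S/M(U)$ has dimension at most $2d+9\sqrt N\le3d$. Apply (R2) to the images of the cube $[-1,1]^S$ and of the columns of $M$ in this quotient. Since $Mt=0$, we obtain a rounding $z'$ of $t$ and a vector $h\in U$ with
$$\|M(z'+h)\|_\infty\le K\sqrt{3d}.$$
As $\|Mz'\|_\infty\le\nu$, we have $\|Mh\|_2\le N^2$, and (4) gives $\|h\|_\infty\le T/N$.

Take $\ell$ from (iii) and put $z=z'+\ell$. Then $\|Mz\|_\infty\le K\sqrt{3d}+N^{1/3}\le3K\sqrt d$. For $i\notin I$ we have $z_i=z_i'\ge0$. For $i\in I$,
$$|z_i-t_i|\le1+ky_i/N+ky_iN^{-2/3}\le ky_i/10.$$
Hence $z\ge0$ and $|b\cdot z-k/3|\le k/10+\nu\le k/8$. □

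*Proof of Theorem 1:* We begin with c). Adding the row $b$ to every row of $M$ turns $My=0$, $b\cdot y=1$ into a system with a 0/1 matrix of rank $\nu\le N+1$ and all right-hand sides 1. A 0/1 determinant of order $\nu$ has absolute value at most $(\nu+1)^{(\nu+1)/2}2^{-\nu}$. Cramer's rule therefore gives $q\le H_N$, and (2) excludes $\lambda>0$ when $k\ge H_N$.

For the non-negative version, add the constraints $x_s\ge0$. They contribute dual columns $1_{\{s\}}$ of value zero. Omitting these from the lists described by $qy$ produces a violation of $(b_k)$.

For a), the case $\max f=\min g$ is trivial, so we may scale to $\alpha+\beta=1$. Define $\varepsilon(N,k)$ as the supremum of $\max(\lambda,0)$ over all such pairs $f,g$. We bound $\lambda$ in the three ranges below $H_N$.

- If $k\le\ln N$, use Lemma 3.
- Let $\ln N<k\le N$. If $\varphi$ is below a suitable absolute constant, Lemma 5 applies with $\delta=1$ and $D_1+4D_2\le k/2$, giving $\lambda=O(\varphi)$. Otherwise Lemma 3 gives $\lambda\le2e^2+1=O(\varphi)$.
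- Let $N<k<H_N$. For large $N$ we have $D:=3K\sqrt d\le k/10$. Lemmas 2 and 6 give $\lambda k/5-(1+\lambda)D\le D$, so $\lambda\le20D/k$. The finitely many remaining pairs $(N,k)$ are covered by Lemma 3 and the choice of $C$.

For d), fix $\delta$. Then $\Lambda\sim\ln(N/k)$ and $\Lambda=o(k)$, so Lemma 5 yields
$$\varepsilon(N,k)\le\bigl(\sqrt{1+\delta}+6K\delta+o(1)\bigr)\sqrt{2\ln(N/k)/k}.$$
Now let $\delta\to0$.

Finally, a) implies b) with the same $\varepsilon$. Condition $(b_k)$ gives $f\ge0$ and $g\le f(S)$. Define $g'=\max(g,0)$ and $f'=\min(f,f(S))$ on $F_0$, and $g'=0$, $f'=f(S)$ on all other subsets. Then $g'\le f'$. To verify $(a_k)$ for this pair, omit each $A_i$ with $g'(A_i)=0$, replace each $B_j$ with $f'(B_j)=f(S)$ by $S$, and apply $(b_k)$. We have $\max f'-\min g'=f(S)$, and the vector supplied by a) is non-negative because $g'\ge0$. □

## 3 Games Balanced up to a Given Degree

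Let $\Gamma=(S,F,v,v_0)$ be a game with restricted cooperation in Faigle's sense. Thus $v$ is a real function on the family $F$ of feasible coalitions, with $v(\emptyset)=0$. We assume $S\in F$ and $v(S)=v_0$.

*Definition:* $\Gamma$ is *completely $k$-balanced* if for all $A_1,\dots,A_n\in F_0$ and $m\le k$,
$$\sum_i1_{A_i}\le m1_S\quad\text{implies}\quad\sum_iv(A_i)\le mv_0.$$

Faigle (1989, Theorem 6) shows that the core contains a non-negative vector exactly when this holds for every $k$. Taking $g=v$, and $f=v_0$ on non-empty sets, in Theorem 1b) gives a conclusion for each single $k$.

*Corollary 7:* If $\Gamma$ is completely $k$-balanced, then some $x\ge0$ satisfies
$$x(A)\ge v(A)\quad\text{for all }A\in F,\qquad x(S)\le(1+\varepsilon(N,k))\,v_0.\qquad\square$$

The excess $x(S)-v_0$ is an outside subsidy that makes the game stable. Bachrach et al. (2018) study its minimum as the *cost of stability*, and their $\sqrt N$ bound for superadditive games corresponds to $k=1$.

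Let $\gamma(N,k)$ be the supremum, over all completely $k$-balanced $N$-player games with $v\ge0$ and $v_0>0$, of
$$\min\{x(S)/v_0-1:\ x\ge0,\ x(A)\ge v(A)\text{ for all }A\in F\}.$$
It is non-increasing in $k$. By the reductions above, it is a lower bound for any error term that is valid in a) or in b).

*Theorem 8:* There is an absolute constant $c>0$ such that, for all sufficiently large $N$,
$$c\,\varphi(N,k)\le\gamma(N,k)\le\varepsilon(N,k)\le C\varphi(N,k)\quad\text{whenever }1\le k\le(c\sqrt N)^N.$$
Moreover, if $k/\ln N\to\infty$ and $k/N\to0$, then
$$\gamma(N,k)\sim\varepsilon(N,k)\sim\sqrt{\frac{2\ln(N/k)}k}.$$

Only the lower bounds remain to be proved. They hold even for games in which every coalition is feasible.

## 4 Extremal Games

Consider a list $A_1,\dots,A_n$ of subsets of $S$ with values $v_i\ge0$. Weights $z\ge0$ have *value* $\sum z_iv_i$ and put the *load* $\sum_{A_i\ni s}z_i$ on player $s$. An *$m$-packing* is an integral $z$ with all loads at most $m$. Its *slack* $\sigma_s$ is $m$ minus the load of $s$. A *fractional packing* has real weights and loads at most 1, and a *fractional partition* has all loads equal to 1.

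*Lemma 9:* Let $v_0>0$, and suppose that every $m$-packing with $m\le k$ has value at most $mv_0$. If some fractional packing has value $V$, then $\gamma(N,k)\ge V/v_0-1$.

*Proof:* The hypothesis gives $v_i\le v_0$, and $v_i=0$ if $A_i=\emptyset$. Put $v(S)=v_0$. For $U\ne S$, let $v(U)$ be the largest $v_i$ with $A_i=U$, or 0 if there is none. Copies of $S$ can be cancelled in the definition of complete $k$-balancedness, so this game has that property. If $x\ge0$ dominates $v$ and $y$ is the fractional packing, then $x(S)\ge\sum y_ix(A_i)\ge V$. □

For $k$ between $\ln N$ and $N$ we use random coalitions.

*Lemma 10:* Let $r\ge2$ be an integer and $k^{-1/2}\le\tau\le1/2$. If
$$R:=\frac{(k+1)\tau^2}2\Bigl(\frac1{1-\tau}+\frac1{r-1}\Bigr)+6\tau\sqrt{rk+1}<\ln\frac N{64r^5k},$$
then $\gamma(N,k)\ge(1-1/r)\tau$.

*Proof:* Put $n=16r^4k$, $p=(1-\tau)/r$ and $\Delta=pn+\tau(k+1)+2\sqrt n$. Each player independently draws a set $Y\subseteq\{1,\dots,n\}$, including each index independently with probability $p$. The player joins the coalitions $A_i$, $i\in Y$, if $|Y|\le\Delta$, and joins none otherwise.

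Fix $m\le k$ and an integral $z\ge0$ with $\sum z_i=rm+1$. Choose a set $I$ of $n_1=rk+1$ indices containing the support of $z$. Consider the modified distribution of $Y$ in which the indices in $I$ have probability $1/r$. Under it, $\sum_{i\in Y}z_i>m$ has probability at least $1/r$, because in a uniformly random $r$-colouring of $I$ some colour class has weight greater than $m$. By Chebyshev's inequality, each of the events
$$|Y|>\Delta,\qquad|Y\cap I|>n_1/r+2\sqrt{n_1}$$
has probability at most $1/(4r)$. So with modified probability at least $1/(2r)$, neither occurs and the player has load greater than $m$.

On this event, the ratio of original to modified probabilities is
$$(1-\tau)^{|Y\cap I|}\Bigl(1+\frac\tau{r-1}\Bigr)^{n_1-|Y\cap I|}\ge e^{-R}.$$
Here we used $\ln(1-\tau)\ge-\tau-\tau^2/(2-2\tau)\ge-2\tau$ and $u-u^2/2\le\ln(1+u)\le u$ for $u\ge0$.

The probability that $z$ is an $m$-packing is therefore at most $\exp(-Ne^{-R}/(2r))<e^{-2n}$. There are at most $\binom{2n}n<e^{2n}$ vectors $z$ to consider. Hence, for some outcome, every $m$-packing with $m\le k$ has $\sum z_i\le rm$.

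Apply Lemma 9 with $v_i=1$, $v_0=r$ and the constant fractional packing $1/\Delta$. The claim follows from
$$\frac{r\Delta}n=1-\tau+\frac{r\tau(k+1)}n+\frac{2r}{\sqrt n}\le1-\tau+\frac\tau r.\qquad\square$$

For $k\ge N$, we first force one coalition to occur with a prescribed tiny frequency in every packing with little slack. We then make that frequency expensive.

A *divider* with ratio $q\ge1$ and capacity $\mu_0$ consists of a list of subsets of a set $P$, two members of which are called input and output, and a vector $w\ge0$ on $P$, such that:

(i) for $0\le\mu\le\mu_0$, some fractional partition of $P$ gives the input weight $\mu$ and the output weight $\mu/q$;

(ii) every $m$-packing satisfies $|z_{\rm out}-z_{\rm in}/q|\le w\cdot\sigma$.

Let $\chi(n)\ge1$ be the largest absolute value of an entry of the inverse of an invertible 0/1 matrix of order $n$, and put $\psi(n)=\frac n2\ln n$. By Alon and Vũ (1997) and Hadamard's inequality, there is an absolute constant $c_1$ with
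$$\psi(n)-c_1n\le\ln\chi(n)\le\psi(n).\tag{5}$$

*Lemma 11:* There is a divider, called a *halver*, with 4 players, ratio 2, capacity 1 and $w(P)=2$. For each $n\ge1$ there is a divider with $n+1$ players, ratio $\chi(n)$, capacity $1/(n+1)$ and $w(P)=2n$.

*Proof:* On $P=\{1,2,3,4\}$ take the input $\{4\}$, the output $\{1,2\}$, and the sets $\{1,3\}$, $\{2,3\}$, $P$. The weights $\mu,\mu/2,\mu/2,\mu/2,1-\mu$ give (i). The identity $2z_{\rm out}-z_{\rm in}=\sigma_3+\sigma_4-\sigma_1-\sigma_2$ gives (ii) with $w\equiv1/2$.

For the second divider we complement columns, as Alon and Vũ do. Let the 0/1 matrix $G$ satisfy $|(G^{-1})_{ij}|=q=\chi(n)$, and put $u=G^{-1}e_j$ and $P=\{0,1,\dots,n\}$. Let $A_l$ be the support of column $l$ if $u_l\ge0$, and the complement of that support in $P$ otherwise. The input is $A_i$. Add the output $P\setminus\{j\}$ and the set $P$.

Given weights $z$, put $\hat z_l=z_l$ if $u_l\ge0$ and $\hat z_l=-z_l$ otherwise. The load of $s\ge1$ minus the load of $0$ is then
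$$(G\hat z-z_{\rm out}e_j)_s.$$
So the weights $z_l=\mu|u_l|/q$ and $z_{\rm out}=\mu/q$ produce equal loads, which are at most $(n+1)\mu$. Filling up with $P$ proves (i).

For an $m$-packing we get $\hat z-z_{\rm out}u=G^{-1}(\sigma_0-\sigma_s)_{s\ge1}$. All entries of $G^{-1}$ are at most $q$ in absolute value, so coordinate $i$ gives
$$|z_{\rm in}-qz_{\rm out}|\le q\,(n\sigma_0+\sigma_1+\dots+\sigma_n).$$
This is (ii) with $w=(n,1,\dots,1)$. □

*Proposition 12:* There is an absolute constant $c>0$ such that, for large $N$ and $N\le k\le(c\sqrt N)^N$,
$$\gamma(N,k)\ge\frac{\sqrt d}{480k},\qquad\text{where }d=N-2\kappa,\quad\kappa=\frac{\ln k}{\ln N}.$$

*Proof:* Note that $d\ge2N\ln(1/c)/\ln N$. Let $h$ be the power of 4 with $d/16<h\le d/4$. Put $Q=3k/\sqrt h$ and $a=\lceil\log_2(N+1)\rceil$.

We first choose a sequence of dividers whose ratios $q_1,\dots,q_J$ have product in $[Q,2Q)$. If $Q<4^a$, take $\lceil\log_2Q\rceil$ halvers. Otherwise put $X_0=\ln(Q/4^a)\le\ln k$. For $i=1,2$, let $n_i$ be the largest integer with $\psi(n_i)\le X_{i-1}$, and put $X_i=X_{i-1}-\ln\chi(n_i)$. Then $n_i\le N$, and (5) gives $0\le X_i=O(n_i)$. Take $a$ halvers, then the two dividers with ratios $\chi(n_1)$ and $\chi(n_2)$, and then $a+\lceil X_2/\ln2\rceil$ halvers.

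The inequality $n\ln N\le2\psi(n)+N$ shows that $n_1\le2\kappa+N/\ln N$ and $n_2=O(N/\ln N)$. Hence the dividers need $2\kappa+O(N/\ln N)$ players in all, with an absolute implied constant. If $c$ is small enough, this leaves room for one further player $s_0$ and for a set $T=T^+\cup T^-$ of $2h$ players $1^\pm,\dots,h^\pm$. Any players left over join no coalition.

Place the dividers on disjoint sets of players, and replace the output of each and the input of the next by their union. Add $s_0$ to the first input and $T^+$ to the last output.

Next we use Hadamard matrices, as in the classical lower bound for discrepancy. The $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere has a Kronecker power $H$ of order $h$, with $H^TH=hI$ and $H\mathbf1=\sqrt h\,\mathbf1$. Append to the list the set $T$ and the sets
$$U_i=\{s^+:H_{si}=-1\}\cup\{s^-:H_{si}=1\}\qquad(i=1,\dots,h).$$
If the last output has weight $\zeta$ and the $U_i$ have weights $u_i$, then the load of $s^+$ minus the load of $s^-$ is $\zeta-(Hu)_s$. The sum of these two loads does not depend on $s$.

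Let $\eta=1/(q_1\cdots q_J)$, so that $\sqrt h/(6k)<\eta\le\sqrt h/(3k)$. Define $x\ge0$ to be

- $w_j/(q_{j+1}\cdots q_J)$ on the $j$-th divider, where $w_j$ is its vector from (ii);
- $\eta$ at $s_0$;
- $1/h$ on $T$, and 0 elsewhere.

The halvers and $s_0$ contribute at most 4 to $x(S)$. Each of the other two dividers contributes at most $2N2^{-a}\le2$. Thus $2\le x(S)\le10$. Give every listed set $A$ the value $x(A)$.

There is a fractional partition of the players in use. Give the first input weight 1 and apply (i) successively. The initial halvers ensure that the capacities are respected, and the last output receives weight $\eta$. With $u_i=\eta/\sqrt h$, all loads on $T$ equal $(\eta+\eta\sqrt h)/2\le1$, and the set $T$ fills the rest. This fractional packing has value $x(S)$.

Now take an $m$-packing with $m\le k$. Its value is $m\,x(S)-x\cdot\sigma$, and we claim that
$$x\cdot\sigma\ge\eta m/2.\tag{6}$$
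The first input has weight $m-\sigma_{s_0}$, so repeated use of (ii) gives $|\zeta-\eta m|\le x\cdot\sigma$. We may therefore assume $\eta m/2<\zeta<3\eta m/2\le\sqrt h/2$. Then 0 is a nearest integer to $\zeta/\sqrt h$. Since $\sigma_{s^+}+\sigma_{s^-}=\sigma(T)/h$ for every $s$, and $u$ is integral,
$$x\cdot\sigma\ge\frac{\sigma(T)}h\ge\|\zeta\mathbf1-Hu\|_\infty\ge\Bigl\|\frac\zeta{\sqrt h}\mathbf1-u\Bigr\|_2\ge\zeta>\frac{\eta m}2.$$
This proves (6). Lemma 9 with $v_0=x(S)-\eta/2$ gives $\gamma(N,k)\ge\eta/20\ge\sqrt d/(480k)$. □

*Proof of Theorem 8:* Proposition 12 covers $N<k\le(c\sqrt N)^N$. Its case $k=N$, together with monotonicity, covers $e^{-30}N\le k\le N$.

For $\ln N\le k\le e^{-30}N$, use Lemma 10 with $r=2$ and $\tau^2=\ln(N/k)/(30k)$. Its hypothesis holds because $R\le14k\tau^2<\ln(N/k)-\ln2048$.

For $k\le\ln N$, comparison with $\lceil\ln N\rceil$ bounds $\gamma(N,k)$ below by a positive constant. We may thus assume $\varphi=N^{1/(k+1)}\ge3e$, and use a standard example. Let $n=\lfloor(k+1)\varphi/e\rfloor$, so that $\binom n{k+1}\le N$. Identify some of the players with the $(k+1)$-subsets of $\{1,\dots,n\}$, and let $A_i$ consist of those containing $i$. Any $m+1\le k+1$ of these coalitions, repetitions allowed, share a player. Lemma 9 with $v_i=v_0=1$ and the constant fractional packing $1/(k+1)$ gives
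$$\gamma(N,k)\ge\varphi/e-3/2\ge\varphi/(2e).$$

Finally, let $k/\ln N\to\infty$ and $k/N\to0$. Fix $r$ and take $\tau=(1-1/r)\sqrt{2\ln(N/k)/k}$. Then $\tau\to0$, $k\tau^2\to\infty$ and $R=(1-1/r+o(1))\ln(N/k)$. So Lemma 10 eventually gives
$$\gamma(N,k)\ge(1-1/r)^2\sqrt{2\ln(N/k)/k}.$$
Letting $r\to\infty$ and using Theorem 1d) completes the proof. □

The matrices of Alon and Vũ also explain why Theorem 1a), unlike Theorem 1c), needs a hypothesis on $F$.

*Example 13:* Let $k<\chi(N)$, and take $G$, $j$ and $u$ as in Lemma 11 with $n=N$. Let $F$ consist of $\{j\}$ and the supports $C_l$ of the columns of $G$. Put $f=g=1$ on the $C_l$ with $u_l\ge0$, and $f=g=-1$ on the other members of $F$.

Up to a factor, the only linear relation among the indicator functions is $\sum_lu_l1_{C_l}-1_{\{j\}}=0$. Every non-zero integral multiple of it has at least $\chi(N)$ sets on each side. Hence $(a_k)$ holds. But no $x$ satisfies $|x(A)-f(A)|<1$ throughout $F$, since this would make $\sum_lu_lx(C_l)-x_j$ positive. □

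## References

- Alon N, Vũ VH (1997) Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J Combin Theory Ser A* 79:133–160
- Bachrach Y, Elkind E, Malizia E, Meir R, Pasechnik D, Rosenschein JS, Rothe J, Zuckerman M (2018) Bounds on the cost of stabilizing a cooperative game. *J Artificial Intelligence Res* 63:987–1023
- Bansal N (2019) On a generalization of iterated and randomized rounding. *Proc 51st ACM STOC*
- Bansal N, Garg S (2017) Algorithmic discrepancy beyond partial coloring. *Proc 49th ACM STOC*
- Bondareva ON (1963) Some applications of linear programming methods to the theory of cooperative games. *Problemy Kibernet* 10:119–139 (in Russian)
- Dadush D, Nikolov A, Talwar K, Tomczak-Jaegermann N (2018) Balancing vectors in any norm. *Proc 59th IEEE FOCS*
- Dadush D, Regev O (2016) Towards strong reverse Minkowski-type inequalities for lattices. arXiv:1606.06913
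- Faigle U (1989) Cores of games with restricted cooperation. *Z Oper Res* 33:405–422
- Kawana A, Matsui T (2021) Trading transforms of non-weighted simple games and integer weights of weighted simple games. arXiv:2101.07621
- Lovász L, Spencer J, Vesztergombi K (1986) Discrepancy of set-systems and matrices. *European J Combin* 7:151–160
- Micciancio D, Regev O (2007) Worst-case to average-case reductions based on Gaussian measures. *SIAM J Comput* 37:267–302
- *Positive discrepancy and the denominators of binary matrices* (2026) Preprint, arXiv:2612.28495
- *Prescribing the shortest trade in a simple game* (2026) Preprint, arXiv:2612.39748
- Regev O, Stephens-Davidowitz N (2024) A reverse Minkowski theorem. *Ann of Math* 199:1–49
- Reis V (2026) Optimal vector balancing for zonotopes. Preprint, arXiv:2605.23866
- Reis V, Rothvoss T (2022) Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614
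- Shapley LS (1967) On balanced sets and cores. *Naval Res Logist Quarterly* 14:453–460
- Spencer J (1985) Six standard deviations suffice. *Trans Amer Math Soc* 289:679–706
- Srinivasan A (1999) Improved approximation guarantees for packing and covering integer programs. *SIAM J Comput* 29:648–670
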